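# Peak Input versus Transient Updates in Event-Triggered Cooperative Output Regulation: A log log Law for Cyclic Networks with Aggregated Relative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many control updates the transient of cooperative global practical output regulation requires. The agents have unity relative degree and a drift of growth degree $p\ge2$, and each measures only the sum of its relative outputs. Let $R$ bound the initial tracking error, and let the peak input be of order $R^p\omega(R)$, where $\omega\ge1$ satisfies a mild monotonicity condition. First, if the followers' digraph contains a cycle, then on one fixed smooth plant every deterministic controller needs, in the worst case, a number of updates of order at least $\ln(2+\ln R/\ln(2\omega(R)))$. This is $\ln\ln R$ for inputs of order $R^p$. Second, a distributed controller with synchronized clocks attains this order without knowing $R$, under a growth condition on the gain of the zero dynamics. Finally, on acyclic digraphs the same design uses inputs of order $R^p$ and a number of updates independent of $R$. The constants depend on the network and, in general, on the initial state of the zero dynamics.

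## 1 Introduction

In cooperative output regulation, uncertain followers must track a leader and reject disturbances using relative measurements. Continuous-time solutions for nonlinear agents were given in [1,2]. Liu and Huang [3] solved the practical version of the problem with piecewise constant inputs, for agents of unity relative degree on a directed network. Their result holds for all initial states and needs no global Lipschitz condition.

The purpose of event triggering is to save updates [4,5]. However, the inter-event time guaranteed in [3] depends on the initial state. We show in Section 4 that, with gains of the type used there, an initial error of size $R$ can cause at least a constant times $\ln R$ updates. We ask how far any controller with the same measurements can reduce this number.

Several limitations of event-triggered control are known. Reference [6] showed that small disturbances can destroy the separation of events. Reference [7] bounded triggering and transmission rates from below for linear systems with delay, and [8] showed that event triggering cannot beat periodic control in an $h_\infty$ sense. For transients, [9] gave upper bounds on the number of updates of a self-triggered consensus protocol in terms of the initial state. The recent designs [10,11] prescribe the transient error, but require it to start inside a given funnel. We know of no earlier lower bound on the number of transient updates in a network that covers all triggering rules and all control laws.

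Our results have three features. First, the lower bound holds even if the controller knows the plant and $R$, and all tracking errors are broadcast at every event, as in the architecture of [12]. In that architecture it is exact up to an additive constant once the input bound is at least $2^{p+1}R^p$. Second, its order in $R$ is attained without any broadcast. For inputs of order $R^p$, the count can therefore be reduced from $\ln R$ to $\ln\ln R$ on a cyclic network, and no further. Finally, the obstruction comes from the network: it is present exactly when the followers' digraph has a cycle.

The lower bound is related in spirit to distributed threshold monitoring [13], where several sites must detect when the sum of their signals reaches a level. The controller uses three known ideas: finite-time computation by an annihilating polynomial [14], signalling through the plant [15], and funnel or prescribed performance control [16,17,10]. The new ingredients are the adversary of Lemma 3.1 and a schedule in which each agent initiates a large correction at most once.

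**Notation.** $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $|\cdot|$ denotes the Euclidean norm. For an index set $\mathcal J$, $x_{\mathcal J}$ is a subvector and $H_{\mathcal J}$ is a principal submatrix. The $i$th unit vector is $\mathbf 1_i$.

## 2 Problem formulation and preliminaries

As in [3], consider the followers and the leader

$$
\begin{aligned}
&\dot z_i=f_i(z_i,y_i,v,w),\qquad \dot y_i=g_i(z_i,y_i,v,w)+b_i(w)u_i,\\
&e_i=y_i-q(v,w),\quad i=1,\dots,N,\qquad \dot v=Sv,\quad y_0=q(v,w).
\end{aligned}\tag{1}
$$

The functions are smooth, $y_i$ and $u_i$ are scalars, and $(v(t),w)$ stays in a compact set $\Omega$. Bounds $0<\underline b\le b_i(w)\le\bar b$ are known.

A digraph on $\{0,\dots,N\}$ without self-loops describes the measurements. Let $\bar a_{ij}=1$ if $(j,i)$ is an edge, and $\bar a_{ij}=0$ otherwise. Agent $i$ measures only

$$r_i=\sum_{j=0}^N\bar a_{ij}(y_i-y_j),$$

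which is the virtual error $e_{vi}$ of [3]. Thus $r=He$, where $h_{ii}=\sum_{j=0}^N\bar a_{ij}$ and $h_{ij}=-\bar a_{ij}$ for $j\ne i$. The network is called *cyclic* if the subgraph of followers has a directed cycle, possibly of length two, and *acyclic* otherwise.

We suppose, as in Assumption 2 of [3], that the regulator equation of the $z_i$ subsystem has a smooth solution $\mathbf z_i(v,w)$. With $\bar z_i=z_i-\mathbf z_i(v,w)$ and $d_i=g_i-\dot y_0$, system (1) becomes

$$\dot{\bar z}_i=\bar f_i(\bar z_i,e_i,v,w),\qquad \dot e_i=d_i(\bar z_i,e_i,v,w)+b_iu_i.\tag{2}$$

**Assumption 1.** Each follower can be reached from node $0$ along a directed path.

**Assumption 2.** There are $C^1$ positive definite proper functions $V_i(\bar z_i)$, a class $\mathcal K_\infty$ function $\alpha$, and a nonnegative nondecreasing function $\gamma$ such that $\dot V_i\le-\alpha(\|\bar z_i\|)+\gamma(|e_i|)$ for $(v,w)\in\Omega$.

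**Assumption 3.** There are known constants $p\ge2$ and $L\ge0$, and a nondecreasing function $\varphi$, such that

$$|d_i|\le\varphi(\|\bar z_i\|)+L|e_i|^p\quad\text{for }(v,w)\in\Omega .$$

Moreover, $\gamma(s)=O(s^{p'})$ as $s\to\infty$ for some $0\le p'<p-1$.

**Remark 2.1.** Assumptions 1 and 2 are made in [3]. Assumption 3 is additional and fixes the scale of the input. A drift equal to $|e_i|^p$ overpowers every input smaller than $R^p$ when $e_i(0)=R$. Hence no controller that works for all drifts satisfying the bound can have a peak of smaller order than $R^p$.

A *distributed controller* is any deterministic rule by which $u_i(t)$ is determined by $t$ and the history of $r_i$ on $[0,t]$. Its inputs must be right-continuous and piecewise constant, with finitely many jumps, or *updates*, in bounded intervals. Its *events* are the time $0$ and the times at which some input jumps. The control laws of [3], with any fixed initial controller state, are of this kind.

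For the lower bound we allow more. A *broadcast controller* has events $0=t_0<t_1<\cdots$ without finite accumulation. At $t_k$, all inputs are reset as a function of the history of $e$ on $[0,t_k]$, and are then held. The next event is the first time at which some agent fires. Whether agent $j$ fires at $t$ is determined by $t$, the history of $e$ on $[0,t_k]$, and the history of $r_j$ on $[t_k,t]$. Every distributed controller is a broadcast controller.

**Problem 1.** Given $\epsilon>0$, find a controller under which the solution of (2) exists and is bounded on $[0,\infty)$, and $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$.

The *transient count* $K$ of a solution is the number of events at which $\|e\|>\epsilon$. Its *peak input* is $\sup_t\|u(t)\|$.

A function $\omega:[2,\infty)\to[1,\infty)$ is called *admissible* if both $\omega$ and

$$\Lambda(R)=\ln\Big(2+\frac{\ln R}{\ln(2\omega(R))}\Big)\tag{3}$$

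are nondecreasing. Examples are $\omega=1$, for which $\Lambda(R)\sim\ln\ln R$, and positive powers of $R$, for which $\Lambda$ is bounded.

We will use the following facts about $H$. Under Assumption 1, $H$ is a nonsingular $\mathcal M$-matrix. Hence $\Pi H+H^T\Pi$ is positive definite for some $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_N)>0$; see [3, Remark 3.2] and [18, Theorem 2.5.3]. Also,

$$1\le h_{ii}\le N,\qquad \sum_j|h_{ij}|\le2h_{ii}\le 2N .$$

Put $h=\max\{1,\|H^{-1}\|\}$. A set $\mathcal J$ of followers is called *closed* if it contains every follower that is an in-neighbor of one of its members. For such a set, $r_{\mathcal J}=H_{\mathcal J}e_{\mathcal J}$ and $\|e_{\mathcal J}\|\le h\|r_{\mathcal J}\|$.

## 3 Main Results

We first prove the lower bound and then construct a controller that attains its order.

### 3.1 The lower bound

We begin with a plant whose zero dynamics can generate any member of a countable family of disturbances.

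Fix a smooth function $\chi:\mathbb R\to[0,2]$ with support in $(0,1)$ and integral $1$. A *signal* is a finite sum of terms $c\,\chi((t-t')/l)$ with rational $c$, $t'\ge0$ and $l>0$. Enumerate the signals as $a^1,a^2,\dots$, with $a^n$ supported in $[0,\tau_n]$. Choose smooth functions $\phi_n$ on the unit circle with disjoint supports, and unit vectors $o_n$ with $\phi_n(o_n)=1$. Define $A:\mathbb R^2\to\mathbb R$ by $A(0)=0$ and

$$A(z)=\sum_{n\ge1}\phi_n\big(z/|z|\big)\,a^n\big(\tau_n+\ln(n/|z|)\big).$$

The $n$th term vanishes for $|z|<n$, so $A$ is smooth. The solution of $\dot z=-z$ starting at $n\exp(\tau_n)o_n$ satisfies $A(z(t))=a^n(t)$ for all $t\ge0$.

Let $\varpi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and zero outside $(-1,1)$. The *test plant* is

$$\dot z_i=-z_i,\qquad \dot y_i=\big(1-\varpi(y_i)\big)\,\varpi\!\Big(\frac{A(z_i)}{|y_i|^p}\Big)A(z_i)+u_i,\qquad e_i=y_i,\tag{4}$$

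where the drift is taken to be zero for $|y_i|\le\frac12$.

This plant is smooth. Under Assumption 1 it satisfies all the assumptions of [3], with zero solutions of the regulator equations and $V_i=|z_i|^2$. It satisfies Assumptions 2 and 3 with $\varphi=\gamma=0$ and $L=1$.

A *scenario* is an $N$-tuple $(a_1,\dots,a_N)$ of signals, realized by the choice of $z(0)$. In any scenario, $|d_i|\le|a_i|$, and

$$d_i=a_i\quad\text{whenever } |e_i|\ge1\text{ and }|a_i|\le\tfrac12|e_i|^p.\tag{5}$$

Fix a broadcast controller and $y(0)$. By induction over the events, two scenarios that agree on $[0,s]$ give the same errors, inputs and events on $[0,s]$.

For a cyclic network, let $\mathcal P$ be the set of followers that lie on a cycle or can be reached from one. The following property says that no single agent can observe the error of an agent in $\mathcal P$.

> **(P)** For every $i\in\mathcal P$ and every follower $j$, there is $\mathbf n\in\mathbb Q^N$, vanishing outside $\mathcal P$, with $\mathbf n_i=1$, $(H\mathbf n)_j=0$ and $\|\mathbf n\|\le N$.

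Indeed, if $h_{ji}=0$, take $\mathbf n=\mathbf 1_i$. Otherwise $j\in\mathcal P$. Every member of $\mathcal P$ has an in-neighbor in $\mathcal P$, so row $j$ of $H$ has at least two nonzero entries in the columns $\mathcal P$. Choose $i'\in\mathcal P\setminus\{i\}$ with $h_{ji'}\ne0$, and take $\mathbf n=\mathbf 1_i-(h_{ji}/h_{ji'})\mathbf 1_{i'}$.

Put $\bar\epsilon=2\max\{1,\epsilon\}$ and $c_*=2^{-p-6}(6N)^{-N-1}$.

**Lemma 3.1.** *Let the network be cyclic and satisfy Assumption 1, and fix $y(0)$. Let a broadcast controller solve Problem 1 for (4) in every scenario, with peak input at most $U$. Suppose that a scenario vanishes on $[s,\infty)$ and gives $|e_i(s)|\ge\mu$ for all $i\in\mathcal P$, where $\mu>\bar\epsilon$ and $\mu^p\le U$. Put $\mu'=c_*\mu^{p+1}/U$.*

*Then there are $s'>s$ and a scenario that agrees with the given one on $[0,s]$ and vanishes on $[s',\infty)$, such that $\min_{i\in\mathcal P}|e_i|\ge\mu'$ both at $s'$ and at some event in $(s,s']$.*

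*Proof:* Choose rational numbers $t',t''$ with $s<t'<t''<s+\mu/(4U)$ and $l=t''-t'\ge\mu/(8U)$. Choose a rational $\zeta_0$ between $\frac l8(\mu/2)^p$ and $\frac l4(\mu/2)^p$. Then

$$2^{-p-6}\mu^{p+1}/U\le\zeta_0\le\mu/4 .$$

Call $D\in\mathbb Q^N$ *allowed* if it vanishes outside $\mathcal P$ and $\|D\|\le\zeta_0$. Scenario $D$ is obtained by adding $(D/l)\chi((t-t')/l)$ to the given scenario.

On $[s,t'']$ we have $|a_i|\le\frac12(\mu/2)^p\le U$. Hence $|\dot e_i|\le2U$, and

$$\operatorname{sgn}(e_i(s))\,e_i(t)\ge\mu/2,\qquad t\in[s,t''],\ i\in\mathcal P.\tag{6}$$

By (5), it follows that $d_i=a_i$ for every follower and all $t\ge s$.

If some allowed $D$ gives an event in $(s,t'']$, the lemma follows from (6) with $s'=t''$. Assume that none does. Let $\tau(D)>t''$ be the first event after $s$ in scenario $D$. Then

$$e(t)=e(s)+(t-s)u(s)+D,\qquad t''\le t\le\tau(D).\tag{7}$$

The time $\tau(D)$ is finite. Otherwise each $e_i$ with $i\in\mathcal P$ would be either unbounded or eventually constant with modulus at least $\mu/2>\epsilon$.

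Suppose that agent $j$ fires at $\tau(D)$ in scenario $D$, and let $D'$ be allowed. We claim that

$$(H(D'-D))_j=0\quad\Longrightarrow\quad\tau(D')\le\tau(D).\tag{8}$$

If $\tau(D')>\tau(D)$, the two scenarios have the same inputs before $\tau(D)$. Their errors then differ at each time up to $\tau(D)$ by a scalar multiple of $D'-D$. Agent $j$ therefore has the same information in both scenarios and fires at $\tau(D)$ in both, a contradiction.

Now put $\zeta_k=(6N)^{-k}\zeta_0$ and $D^0=0$. At step $k=1,2,\dots$, consider scenario $D^{k-1}$ at time $\tau(D^{k-1})$. If $|e_i|\ge\zeta_k$ for all $i\in\mathcal P$, stop. Otherwise choose $i\in\mathcal P$ with $|e_i|<\zeta_k$, and an agent $j$ that fires at this time. With $\mathbf n$ given by (P), set

$$D^k=D^{k-1}+3\zeta_k\operatorname{sgn}(e_i(s))\,\mathbf n .$$

This change has norm at most $\zeta_{k-1}/2$. Hence, for each $k\ge0$, all changes after step $k$ have total norm at most $\zeta_k$. In particular, every $D^k$ is allowed. By (8), the times $\tau(D^k)$ are nonincreasing.

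For the index $i$ chosen at step $k$, consider the affine function

$$t\mapsto\operatorname{sgn}(e_i(s))\big(e_i(s)+(t-s)u_i(s)+D^k_i\big).$$

It is at least $2\zeta_k$ at $\tau(D^{k-1})$ by construction, and at $t''$ by (6). It is therefore at least $2\zeta_k$ between these two times. Later changes lower it by at most $\zeta_k$, and all later event times lie in this interval. By (7), the index $i$ is never chosen again.

The procedure thus stops at some step $k\le N+1$. Since $\zeta_{N+1}\ge\mu'$, scenario $D^{k-1}$ and the time $s'=\tau(D^{k-1})$ have the required properties. $\Box$

**Theorem 3.1.** *Let the network be cyclic and satisfy Assumption 1. Let $R>\bar\epsilon$ and $U\ge R^p$. Suppose that a broadcast controller, in particular a distributed controller, solves Problem 1 for (4) with peak input at most $U$, for $y_1(0)=\dots=y_N(0)=R$ and every $z(0)$. Then, for some $z(0)$,*

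$$K\ge\log_{p+1}Q(R,U),\qquad Q(R,U)=1+\frac{p\ln(R/\bar\epsilon)}{\ln\big(U/(c_*R^p)\big)}.\tag{9}$$

*Proof:* Define the decreasing sequence $\mu_0=R$, $\mu_{k+1}=c_*\mu_k^{p+1}/U$. Then

$$c_*\mu_k^p/U=(c_*R^p/U)^{(p+1)^k},$$

so $\mu_k>\bar\epsilon$ if and only if $(p+1)^k<Q(R,U)$. Let $k\ge0$ be the largest such integer.

Start from the zero scenario at $s=0$ and apply Lemma 3.1 $k$ times. Each application leaves the past unchanged. The resulting scenario has $k$ events at positive times with $\|e\|\ge\mu_k>\epsilon$. Counting the event at $0$ gives $K\ge k+1\ge\log_{p+1}Q(R,U)$. $\Box$

**Remark 3.1.** The state $z(0)$ in Theorem 3.1 is not bounded in terms of $R$. It only selects a disturbance, and the bound $|d_i|\le|e_i|^p$ holds whatever its size. If the controller must work for all smooth drifts obeying this bound, no large state is needed. One can then take scalar states $z_i$ with $z_i(0)=1$, and replace $A(z_i)$ in (4) by $a_i(-\ln z_i)$, extended by zero for $z_i\le0$.

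### 3.2 A controller that attains the bound

The controller has a start-up phase, built from moves and rounds, followed by a funnel mode.

**Moves.** Agent $i$ performs a *move with demand $x$* and amplitude $U$ in a time slot as follows. It applies $u_i=U\operatorname{sgn}x$ until $r_i$ has changed by $h_{ii}x$ or the slot ends, and then applies zero. The move is *complete* if the target is reached. A move takes at most two updates and does not require knowledge of $b_i$.

**Rounds.** A round on $[s,s+\ell]$ consists of $N$ sweeps. Each sweep has $N$ slots of length $\ell/N^2$, and only agent $i$ may move in its $i$th slot.

For an acyclic network, number the followers so that all edges point to higher indices. Only the first sweep is used. The demand of agent $i$ is $-r_i/h_{ii}$, measured at the beginning of its slot.

For a cyclic network, write

$$P(\lambda)=\frac{\det(H-\lambda I)}{\det H}=1+\sum_{k=1}^Nc_k\lambda^k .$$

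Let $r_i^k$ be the value of $r_i$ after $k$ sweeps. The demand of agent $i$ in sweep $k+1$ is $x_i^{k+1}-x_i^k$, where

$$x_i^0=0,\qquad x_i^{k+1}=r_i^k-r_i^0+c_{N-k}r_i^0,\qquad k=0,\dots,N-1.\tag{10}$$

**Lemma 3.2.** *There is $C_1\ge1$, depending only on $H$, with the following property. Let the agents of a set $\mathcal A$ with closed complement perform a round, while the others apply zero input. Let $\mathcal J$ be closed, and put $\mathcal S=\mathcal J\cap\mathcal A$, $\xi=\|r_{\mathcal S}(s)\|$ and $\Delta(t)=\int_s^t\|d_{\mathcal J}\|$. As long as the solution exists:*

1. *$\|e_{\mathcal J}(t)-e_{\mathcal J}(s)\|\le C_1(\xi+\Delta(t))$ during the round.*
2. *If $\underline bU\ell>C_1(\xi+\Delta(s+\ell))$, all moves of the agents in $\mathcal S$ are complete.*
3. *In the cyclic case, if all these moves are complete, then $\|r_{\mathcal S}(s+\ell)\|\le C_1\Delta(s+\ell)$.*

*Proof:* The constants in $O(\cdot)$ depend only on $H$. Put $X_i(t)=\int_s^tb_iu_i$. Since $\mathcal J$ is closed and the agents in $\mathcal J\setminus\mathcal S$ apply zero input,

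$$r_{\mathcal S}(t)=r_{\mathcal S}(s)+H_{\mathcal S}X_{\mathcal S}(t)+O(\Delta(t)).\tag{11}$$

In a slot of agent $i\in\mathcal S$, the drift changes $r_i$ by at most $2h_{ii}\Delta(t)$. A move with demand $x$ therefore changes $X_i$ by at most $|x|+2\Delta(t)$. If the move is complete, the change differs from $x$ by at most $2\Delta(t)$.

Each demand is a fixed linear combination of values of $r_i$ already measured in the round. By (11) and induction over the slots, all demands made by $\mathcal S$ up to time $t$, and $X_{\mathcal S}(t)$ itself, are $O(\xi+\Delta(t))$. This proves the first statement. An incomplete move changes $X_i$ by at least $\underline bU\ell/N^2$, which proves the second.

For the third, write $\Delta=\Delta(s+\ell)$. After $k$ sweeps, $X_{\mathcal S}=x^k_{\mathcal S}+O(\Delta)$. By (10) and (11),

$$x^{k+1}_{\mathcal S}=H_{\mathcal S}x^k_{\mathcal S}+c_{N-k}r^0_{\mathcal S}+O(\Delta).$$

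Thus $x^N_{\mathcal S}=\sum_{k=1}^Nc_kH_{\mathcal S}^{k-1}r^0_{\mathcal S}+O(\Delta)$, and $r^N_{\mathcal S}=P(H_{\mathcal S})r^0_{\mathcal S}+O(\Delta)$.

The set $\mathcal S$ is a union of strongly connected components. Ordering the components makes $H$ and $H_{\mathcal S}$ block triangular, and each diagonal block of $H_{\mathcal S}$ is a diagonal block of $H$. Hence the characteristic polynomial of $H_{\mathcal S}$ divides $P$, and $P(H_{\mathcal S})=0$. $\Box$

**Funnel mode.** An agent that enters this mode at time $s_i$ stays in it forever. It defines

$$\psi_i(t)=\frac{\epsilon}{2h}+2|r_i(s_i)|\max\{0,1-t+s_i\},\qquad \kappa_i=\frac{r_i/\psi_i}{1-(r_i/\psi_i)^2}.$$

Starting from $t^i_0=s_i$, it applies

$$u_i(t)=-\kappa_i(t^i_k)\ \text{ on }[t^i_k,t^i_{k+1}),\qquad t^i_{k+1}=\inf\{t>t^i_k:|\kappa_i(t)-\kappa_i(t^i_k)|\ge1\}.$$

The next lemma uses the weighted integral Lyapunov function of [2,3], with a barrier in place of the polynomial gain.

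**Lemma 3.3.** *Let Assumptions 1–3 hold. Suppose that $\|\bar z(t_*)\|\le B$ and that each agent enters the funnel mode at a finite time $s_i\ge t_*$. Suppose that, from $t_*$ until it enters, it satisfies $|r_i|,|u_i|\le B$ and makes finitely many updates.*

*Then the solution exists and is bounded on $[t_*,\infty)$. In the funnel mode, $|r_i|<\psi_i$, $|u_i|\le C_B$ and $t^i_{k+1}-t^i_k\ge1/C_B$. Here $C_B$ depends only on $B$, $\epsilon$, the plant and the network. If $\varphi$ is bounded, the condition on $\bar z(t_*)$ can be dropped.*

*Proof:* Work on the maximal interval on which the solution exists, updates do not accumulate, and $|r_i|<\psi_i$ for all agents in the funnel mode. On this interval $r$, and hence $e$, is bounded. Assumption 2 then bounds $\bar z$, and Assumption 3 bounds $d$. If $\varphi$ is bounded, the bound on $d$ does not involve $\bar z(t_*)$.

Let $\mathcal F$ be the set of agents currently in the funnel mode, and put

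$$W=\sum_{i\in\mathcal F}\pi_ib_i\psi_i\,\Phi(r_i/\psi_i),\qquad\Phi(x)=-\tfrac12\ln(1-x^2).$$

We have $\Phi'(r_i/\psi_i)=\kappa_i$ and $0\le\Phi(x)\le x\Phi'(x)\le|\Phi'(x)|$. Since $|u_i+\kappa_i|\le1$ for $i\in\mathcal F$,

$$\dot r_{\mathcal F}=-H_{\mathcal F}\operatorname{diag}(b_{\mathcal F})\kappa_{\mathcal F}+\text{a bounded term}.$$

Principal submatrices of $\Pi H+H^T\Pi$ are positive definite, and $\psi_i$, $\dot\psi_i$ are bounded. Hence, while $\mathcal F$ is constant,

$$\dot W\le-\lambda\|\kappa_{\mathcal F}\|^2+C\|\kappa_{\mathcal F}\|,\qquad W\le C\|\kappa_{\mathcal F}\|$$

for some $\lambda,C>0$. So $W$ decreases whenever it exceeds a fixed constant. Each of the at most $N$ entries into $\mathcal F$ adds a bounded amount to $W$, because $|r_i/\psi_i|\le\frac12$ on entry. Thus $W$ is bounded.

Since $\psi_i\ge\epsilon/(2h)$, the ratios $|r_i|/\psi_i$ stay away from $1$. Therefore $u_i$ and $\dot\kappa_i$ are bounded. This gives the lower bound on the inter-event times and shows that the maximal interval is $[t_*,\infty)$. $\Box$

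**Start-up schedule.** The agents do not know $R$, and different agents may see errors of very different sizes. They therefore follow a schedule that runs through all sizes, from large to small.

Define the constants

$$
\begin{aligned}
&\beta=\bar b/\underline b,\qquad C_2=4+4N\beta,\qquad E=3h+2\beta+3C_1C_2+2,\\
&C_3=2NEh+2C_1,\qquad c=\frac1{4C_1(C_2C_3)^p},\qquad \nu=cE^p .
\end{aligned}
$$

Since $C_3\ge2NE$, we have

$$\nu(C_1+2N)\le\tfrac12.\tag{12}$$

Given an admissible $\omega$, put for $m=0,1,2,\dots$

$$\theta_m=2^m,\qquad\varrho_m=\max\Big\{2,\frac{\theta_m}{4N}\Big\},\qquad\omega_m=\omega(\varrho_m),\qquad T_m=\frac{c}{(L+1)\,\omega_m\theta_m^{p-1}}.$$

*Epoch $m$* is the interval $[T_{m+1},T_m)$, so epochs with larger $m$ come earlier. Its length $\ell_m$ lies between $T_m/2$ and $T_m$, and $T_0\le1$.

In the acyclic case put $n_m=1$. In the cyclic case, let $n_m$ be the least integer $n\ge2$ with

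$$(4\omega_m)^{p^{n-2}}\ge C_2\theta_m.\tag{13}$$

Each agent that is not in the funnel mode begins epoch $m$ asleep. It applies zero input except as follows.

1. *Wake-up.* The first half of the epoch is divided into $N$ equal slots. An agent with $|r_i(T_{m+1})|\ge\theta_m$ is an *initiator* and wakes at once. A sleeping agent wakes at the end of one of the first $N-1$ slots if $r_i$ has fallen by at least $\theta_m$ over that slot. On waking, an agent applies the pulse $u_i=4N\theta_m/(\underline b\ell_m)$ for one slot.
2. *Correction.* From the middle of the epoch, the awake agents perform $n_m$ consecutive rounds with amplitude $U_m=6C_1C_2\theta_m/(\underline b\ell_m)$. Round $k$ has length $2^{-k-1}\ell_m$.
3. *Exit.* An agent enters the funnel mode as soon as $|r_i|\ge2NE\theta_m$.

At time $T_0$, all remaining agents enter the funnel mode.

The epochs accumulate at $t=0$, but the updates do not. Indeed, $r$ is bounded near $t=0$, so no agent wakes or exits when $m$ is large. The closed-loop solution therefore begins as the zero-input solution and is uniquely defined.

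Let $\|\bar z(0)\|\le Z$. Suppose that, up to some time, $\|e\|\le E\theta_m$ in each epoch $m$. Up to that time,

$$V_i(\bar z_i(t))\le V_i(\bar z_i(0))+\sum_{m\ge0}T_m\gamma(E\theta_m),$$

and the series converges because $p'<p-1$. Hence $\bar z$ is bounded in terms of $Z$. There is thus an integer $m_0=m_0(Z)\ge0$, independent of $e(0)$, such that up to that time

$$|d_i|\le(L+1)\max\{\theta_{m_0},|e_i|\}^p.\tag{14}$$

If $\varphi$ is bounded, $m_0$ can be chosen independently of $Z$.

**Lemma 3.4.** *Under Assumptions 1–3, the following hold in every epoch $m\ge m_0$.*

1. *The solution exists, $\|e\|<E\theta_m$, and no agent exits.*
2. *The set $\mathcal A$ of awake agents consists of the initiators and the agents reachable from them.*
3. *Every move is complete, and $\|r_{\mathcal A}\|\le C_2\theta_m$ at the beginning of each round.*
4. *$\|r(T_m)\|\le\frac32\theta_m$.*

*Proof:* The statements hold for all large $m$, and we use downward induction. Thus $\|r(T_{m+1})\|\le3\theta_m$.

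Work on the maximal initial part of epoch $m$ on which $\|e\|<E\theta_m$. No agent exits there. By (14),

$$\|d\|\le\nu\theta_m/T_m.\tag{15}$$

By (12), the drift changes each $r_i$ by at most $\theta_m/2$ over any part of this interval.

A wake-up pulse contributes between $2\theta_m$ and $2\beta\theta_m$ to $e_i$. All pulses have the same sign. Hence a sleeping agent wakes exactly when one of its in-neighbors has just pulsed. A shortest path among followers has at most $N-1$ edges, which gives the second statement. In particular, the complement of $\mathcal A$ is closed. After the wake-up, $\|r\|\le C_2\theta_m$.

Apply Lemma 3.2 with $\mathcal J$ equal to the set of all followers. Let $\xi_k$ be the value of $\|r_{\mathcal A}\|$ at the beginning of round $k$, and let $\Delta_k$ be the integral of $\|d\|$ over that round. By (15), $\Delta_k\le2^{-k-1}\nu\theta_m$.

We claim that $\xi_k\le2^{1-k}C_2\theta_m$. This holds for $k=1$. If it holds for $k$, then

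$$\underline bU_m2^{-k-1}\ell_m=6C_1C_22^{-k-1}\theta_m>C_1(\xi_k+\Delta_k).$$

So all moves of round $k$ are complete. In the cyclic case this gives $\xi_{k+1}\le C_1\Delta_k\le2^{-k}C_2\theta_m$. In the acyclic case there is only one round.

Adding the initial error, the pulse, the changes during the rounds and the drift outside the rounds gives

$$\|e\|\le(3h+2\beta+3C_1C_2+1)\theta_m=(E-1)\theta_m .$$

Since $\bar z$ is also bounded, the interval under consideration is the whole epoch. This proves the first and third statements.

It remains to bound $r(T_m)$. A sleeping agent has $|r_i(T_{m+1})|<\theta_m$, and neither it nor its in-neighbors apply any input. Hence $|r_i(T_m)|\le\frac32\theta_m$.

An awake agent in the cyclic case has $|r_i|\le C_1\nu\theta_m$ after the last round. In the acyclic case it has $r_i=0$ after its move, and none of its in-neighbors moves later. In both cases (12) gives $|r_i(T_m)|\le\theta_m/2$. $\Box$

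Lemma 3.4 still permits activity in about $\log_2R$ epochs. The next lemma excludes this.

**Lemma 3.5.** *Under Assumptions 1–3, an agent that is awake in epoch $m$ is not an initiator in any epoch $j$ with $m_0\le j<m$. Moreover, if some agent is awake in an epoch $m\ge m_0$, then $\theta_m\le4N\|e(0)\|$.*

*Proof:* We begin with an estimate backward in time. Let $j\ge m_0$, and let $u_l=0$ on $[t',T_{j+1})$ for some follower $l$. Then

$$|e_l|\le E\theta_j\ \text{ on }[t',T_{j+1}],\qquad\int_{t'}^{T_{j+1}}|d_l|\le\nu\theta_j.\tag{16}$$

Indeed, $|e_l(T_{j+1})|\le3h\theta_j$ by Lemma 3.4. Going backward, as long as $|e_l|\le E\theta_j$, (14) bounds the accumulated drift by $T_j(L+1)(E\theta_j)^p\le\nu\theta_j$. Since $3h+\nu<E$, the level $E\theta_j$ is never reached.

Apply (16) with $t'=0$ to the earliest epoch $m\ge m_0$ that has an initiator. That initiator satisfies $|r_i(0)|\ge\theta_m/2$. This proves the second assertion.

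For the first assertion, fix $i$ and $j$. We may assume that $m$ is the last epoch before epoch $j$ in which $i$ is awake. Let $\mathcal A$ be the awake set of epoch $m$. Let $\mathcal J$ be the closed set consisting of $i$ and all followers from which $i$ can be reached. No member of $\mathcal J$ is awake in an epoch strictly between $m$ and $j$, since it would wake $i$.

In the acyclic case, $r_i=0$ at the end of the move of $i$, and no member of $\mathcal J$ applies an input from then until $T_{j+1}$. By (12) and (16), $|r_i(T_{j+1})|\le\theta_j/2$, so $i$ is not an initiator.

In the cyclic case, put $\mathcal S=\mathcal J\cap\mathcal A$. The set $\mathcal J\setminus\mathcal A$ is closed, and its members apply zero input on $[T_{m+1},T_{j+1})$. By (16), $\|r_{\mathcal J\setminus\mathcal A}\|\le2NE\theta_j$ throughout epoch $m$.

Let $\xi_k$ now denote $\|r_{\mathcal S}\|$ after $k-1$ rounds of epoch $m$. For $k\le n_m$, put

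$$\bar\xi_k=\max\{\xi_k,\theta_j\},\qquad\hat\xi_k=\frac{\bar\xi_k}{C_2\theta_m}\le1 .$$

At the beginning of round $k$, we have $\|e_{\mathcal J}\|\le2NEh\bar\xi_k$. Let $\Delta(t)$ be the integral of $\|d_{\mathcal J}\|$ from that time. As long as $\Delta(t)\le\bar\xi_k$, Lemma 3.2 gives $\|e_{\mathcal J}\|\le C_3\bar\xi_k$. Then (14) gives

$$\Delta(t)\le T_m(L+1)(C_3\bar\xi_k)^p\le\frac{\bar\xi_k\hat\xi_k^{\,p-1}}{4C_1\omega_m}<\bar\xi_k .$$

This estimate therefore holds throughout the round. All moves are complete, so Lemma 3.2 yields

$$\xi_{k+1}\le\frac{\bar\xi_k\hat\xi_k^{\,p-1}}{4\omega_m}.\tag{17}$$

If $\bar\xi_k=\theta_j$, then (17) gives $\xi_{k+1}\le\theta_j/4$, and this persists in all later rounds. The equality $\bar\xi_k=\theta_j$ must occur for some $k\le n_m$. Otherwise (17) would give $\hat\xi_{k+1}\le\hat\xi_k^{\,p}/(4\omega_m)$ for all $k<n_m$, and so

$$\hat\xi_{n_m}\le(4\omega_m)^{-p^{n_m-2}}.$$

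By (13), this would imply $\bar\xi_{n_m}\le1\le\theta_j$, a contradiction.

Hence $|r_i|\le\theta_j/4$ after the last round. From then until $T_{j+1}$, all members of $\mathcal J$ apply zero input. By (12) and (16), $|r_i(T_{j+1})|\le\frac34\theta_j$, so $i$ is not an initiator. $\Box$

**Theorem 3.2.** *Let Assumptions 1–3 hold, let $\epsilon>0$, and let $\omega$ be admissible. The distributed controller above solves Problem 1 for all initial states, and $\|e(t)\|\le\epsilon$ for $t\ge2$. If $\|e(0)\|\le R$ with $R\ge2$, and $\|\bar z(0)\|\le Z$, then*

$$\sup_t\|u(t)\|\le CR^p\omega(R)+C_Z,\qquad K\le\begin{cases}C\Lambda(R)+C_Z&\text{for a cyclic network},\\ 4N^2+C_Z&\text{for an acyclic network}.\end{cases}$$

*After time $1$, consecutive updates of each agent are at least $1/C_Z$ apart. The constant $C$ depends only on $H,p,L,\underline b,\bar b$. The constant $C_Z$ is independent of $R$, and it is also independent of $Z$ if $\varphi$ is bounded.*

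*Proof:* By Lemma 3.5, at most $N$ epochs $m\ge m_0$ have an initiator. In each of them $\theta_m\le4NR$, so $\varrho_m\le R$. The inputs in these epochs are at most a constant times $\theta_m/T_m$, and hence at most $CR^p\omega(R)$.

In such an epoch, an agent makes at most $4$ updates in the acyclic case and at most $2+2Nn_m$ in the cyclic case. Since $\theta_m\le4N\varrho_m$, (13) gives

$$n_m\le3+\log_p\max\Big\{1,\frac{\ln(4NC_2\varrho_m)}{\ln(4\omega(\varrho_m))}\Big\}\le C'\Lambda(\varrho_m)\le C'\Lambda(R).$$

At time $T_{m_0}$, the state is bounded in terms of $Z$ alone, and only $m_0$ epochs remain. Until it enters the funnel mode, each agent satisfies $|r_i|\le2NE\theta_{m_0}$. Its input and its number of updates in that period are bounded independently of $R$. Lemma 3.3 therefore applies with $t_*=T_{m_0}$ and a bound $B$ independent of $R$.

It follows that the solution exists and is bounded. The inputs after $T_{m_0}$ and the number of updates in $[T_{m_0},2]$ are bounded independently of $R$, and the stated separation of updates holds. For $t\ge2$ we have $\|r\|<\epsilon/(2h)$, so $\|e\|<\epsilon$. Later events thus do not contribute to $K$.

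If $\varphi$ is bounded, neither $m_0$ nor the constant of Lemma 3.3 depends on $Z$. $\Box$

For a controller of the test plant, let $K(R)$ be the supremum of $K$ over $\|y(0)\|\le R$ and all $z(0)$. The two theorems combine as follows.

**Theorem 3.3.** *Let Assumption 1 hold, let $\epsilon>0$, and let $\omega$ be admissible. Consider the distributed controllers that solve Problem 1 for (4) from all initial states, with peak input $O(R^p\omega(R))$ uniformly over $\|y(0)\|\le R$ and $z(0)$. As $R\to\infty$, the smallest attainable order of $K(R)$ is $\Lambda(R)$ if the network is cyclic, and $1$ if it is acyclic.*

*Proof:* The upper bounds follow from Theorem 3.2, since $\varphi=0$. Also, $K(R)\ge1$ for $R>\epsilon$.

For a cyclic network, apply Theorem 3.1 with $U=C''R^p\omega(R)$, where $C''\ge1$. The denominator in (9) is at most a constant times $\ln(2\omega(R))$. Hence $K(R)\ge\Lambda(R)/\ln(p+1)-O(1)$. Together with $K(R)\ge1$, this proves the lower bound. $\Box$

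In particular, on a cyclic network, $K(R)$ can be kept bounded if and only if $\omega$ grows at least like a positive power of $R$.

For broadcast controllers, the leading coefficient in (9) is also exact.

**Proposition 3.1.** *Let Assumption 1 hold. There is a constant $C$ such that, for all large $R$ and all $U\ge2^{p+1}R^p$, some broadcast controller solves Problem 1 for (4) whenever $\|y(0)\|\le R$, with peak input at most $U$ and $K\le\log_{p+1}Q(R,U)+C$.*

*Proof:* Put $\epsilon'=\epsilon/(8Nh)$. At an event with $\mu=\|e\|>\epsilon'$, set $u=-Ue/\mu$ and hold it for the time $\mu/U$. During this time $\|e\|\le2\mu$, and at its end $\|e\|\le(2\mu)^p\mu/U$.

Thus each step replaces $(2\mu)^p/U\le\frac12$ by at most its $(p+1)$th power. The level $\epsilon'$ is reached after at most

$$1+\log_{p+1}\Big(1+\frac{p\ln(R/\epsilon')}{\ln(U/(2R)^p)}\Big)\le\log_{p+1}Q(R,U)+O(1)$$

steps. All agents then enter the funnel mode. Since $\psi_i\le\epsilon/h$, we have $\|e\|\le\epsilon$ from then on. By Lemma 3.3, the funnel inputs are bounded by a constant, which is less than $U$ for large $R$. $\Box$

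**Remark 3.2.** This controller does not monitor anything between events during the transient. On a cyclic network, continuous local monitoring therefore saves a broadcast controller at most a bounded number of events in the worst case, for the range of $R$ and $U$ in Proposition 3.1.

**Remark 3.3.** The controller of Theorem 3.2 uses the same measurements as [3] and exchanges no messages. Unlike the law of [3], it needs agent indices and exact clocks started at $t=0$. Its start-up updates are few, but they are closely spaced when $R$ is large. Theorem 3.1 allows all of these resources. We make no claim about measurement noise, clock errors, randomized controllers, or the optimal dependence on $N$.

## 4 An Example

Consider the test plant with two followers that both see the leader. Then $H=I$, and inputs of order $R^p$ give a bounded transient count. Now add the two edges between the followers, so that

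$$H=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}.$$

Theorem 3.3 gives the following optimal orders of $K(R)$.

| Order of the peak input | Without the two edges | With the two edges |
|---|---|---|
| $R^p$ | $1$ | $\ln\ln R$ |
| $R^p\exp(\sqrt{\ln R})$ | $1$ | $\ln\ln R$ |
| $R^{p+\varsigma}$, with $\varsigma>0$ fixed | $1$ | $1$ |

In the last cyclic entry, (9) still gives $\liminf_{R\to\infty}K(R)\ge\log_{p+1}(1+p/\varsigma)$.

Adding edges can thus make the transient more expensive. This happens because each agent sees only the sum $r_i$, as it does under the control laws of [3]. If the individual differences $y_i-y_j$ are available and the digraph is known, the agents can keep a spanning tree and use the acyclic design.

We next compare these orders with the law of [3]. With $\vartheta_i=-\rho_i(r_i)r_i$ and a Hurwitz matrix $M_i$, that law is

$$u_i(t)=\vartheta_i(t^i_k)+\Psi_i\eta_i(t^i_k),\qquad\dot\eta_i=M_i\eta_i+Q_iu_i .\tag{18}$$

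Agent $i$ updates when $(u_i-\vartheta_i-\Psi_i\eta_i)^2\ge\sigma\vartheta_i^2+\delta$, where $\delta>0$. The example in [3] uses $\rho_i(s)=10(s^6+1)$ and $\sigma=0.01$, which satisfy the conditions on $\rho_i$ and $\sigma$ below.

**Proposition 4.1.** *Let Assumption 1 hold and let $0\le\sigma<1$. Let each $\rho_i$ be nondecreasing on $[0,\infty)$, with $\rho_i(s)\ge\rho_0s$ for some $\rho_0>0$. If (18), with $\eta_i(0)=0$, solves Problem 1 for (4), then $K(R)\ge c'\ln R$ for some $c'>0$ and all large $R$.*

*Proof:* Take $z(0)=0$, so that $\dot e=u$. Take $r_i(0)=\varrho=R/h$ for all $i$, so that $\|e(0)\|\le R$. Let $t_1$ be the first time at which some $r_i$ leaves $(\varrho^{3/4},\varrho^{5/4})$. For large $R$, this time is finite and $\|e\|>\epsilon$ on $[0,t_1]$.

We have

$$\frac{d}{dt}(\eta_i-Q_ie_i)=M_i(\eta_i-Q_ie_i)+M_iQ_ie_i .$$

Hence $\eta_i=O(\varrho^{5/4})$ on $[0,t_1]$, whereas $|\vartheta_i|\ge\rho_0\varrho^{3/2}$ there. Put $\sigma'=(1+\sqrt\sigma)/2<1$. For large $R$, the triggering rule gives

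$$|\vartheta_i(t^i_k)-\vartheta_i(t)|\le\sigma'|\vartheta_i(t)|,\qquad t^i_k\le t\le\min\{t^i_{k+1},t_1\}.$$

So $\ln|\vartheta_i|$ changes by at most $\ln(1/(1-\sigma'))$ in each inter-event interval. For an agent that leaves the range at $t_1$, the total change is at least $\frac14\ln\varrho$. This proves the claim. $\Box$

Theorem 3.2 also covers the Lorenz agents of [3]. Their drift is affine in $e_i$ with a constant coefficient, and the Lyapunov function given in [3] has a gain $\gamma$ of degree four. Assumption 3 thus holds with $p=6$. Taking $\omega(R)=R$ gives a peak input of order $R^7$, the order of the initial input of the law used there. For $\bar z(0)$ in any fixed bounded set, the transient count is then bounded independently of $R$, on every network satisfying Assumption 1.

## 5 Conclusion

We have determined the worst-case order of the number of transient updates, as a function of the initial error and the peak input, for agents of polynomial growth that measure aggregated relative outputs. For inputs of order $R^p$, the optimal order is $\ln\ln R$ on cyclic networks and constant on acyclic ones. The matching controller uses synchronized clocks. Whether a time-invariant asynchronous mechanism can attain the same orders remains open.
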